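# Approximating the entire pseudospectrum of a banded or bounded-treewidth matrix in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudospectra are usually computed point by point, at a cost per point that is at least proportional to the order $n$ of the matrix. We show that for a matrix with small separators all points can be treated together. Suppose that $\|A\|\le1$ and that $A$ is given with a nested dissection whose separators have at most $\tau$ vertices. For a fixed relative tolerance $\xi$, we compute an explicit set lying between the $\varepsilon$-pseudospectrum and the $(1+\xi)\varepsilon$-pseudospectrum, $0<\varepsilon\le1$, in $n\tau^{\omega-1}\operatorname{polylog}(n/\varepsilon)$ bit operations, where $\omega$ is an exponent of matrix multiplication. After similar preprocessing, any singular value of $A-zI$ above a threshold $\delta$, at any point $|z|\le2$, is available to within a factor $1+\xi$ in $\operatorname{polylog}(n/\delta)$ operations. The algorithms are deterministic, make no assumption on the spectrum, and apply to rectangular pencils. Their cost is polynomial in $1/\xi$. They rest on a theorem valid for every matrix: the regularized resolvent is exponentially well approximated by polynomials on each of a nearly linear number of squares. The results are complexity bounds; the logarithmic factors are large, and we report no implementation.

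**Key words.** pseudospectrum, singular value, sparse matrix, nested dissection, spectral factorization, distance to uncontrollability, bit complexity

**AMS subject classifications.** 15A18, 65F15, 65F50, 68Q25

## 1. Introduction

The eigenvalues of $A$ decide whether solutions of $\dot x=Ax$ or $x_{k+1}=Ax_k$ eventually decay. When $A$ is far from normal, they say little about transient growth or the effect of perturbations. For these one turns to the $\varepsilon$-pseudospectrum [TE05],

$$\Lambda_\varepsilon(A)=\{z\in\mathbb C:\sigma_{\min}(A-zI)\le\varepsilon\},\tag{1.1}$$

the set of eigenvalues of all matrices within distance $\varepsilon$ of $A$ in the spectral norm.

The standard way to compute this set is to evaluate $\sigma_{\min}$ on a grid [Tre99]. Each point needs an inverse iteration, using either a Schur form [Lui97] or a new sparse factorization. Even a tridiagonal matrix therefore costs order $n$ per point. If one relies on the Lipschitz continuity of $\sigma_{\min}$ to ensure that nothing is missed, order $\varepsilon^{-2}$ points may be needed. Algebra offers no immediate shortcut, since the polynomial $\det((A-zI)^*(A-zI)-\varepsilon^2I)$ has order $n^2$ coefficients.

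Several methods reduce the cost. Curve tracing [Brü96] follows one boundary component at a time. Projection onto Krylov spaces [WT01] or reduced bases [Sir19] is effective when a small subspace suffices in the region of interest. Low rank can be exploited [KCC26], and grids for banded matrices can be pruned heuristically [PKL26]. Submatrices of order $w$ of a banded matrix give rigorous inclusions, with an additive error of order $1/w$ in $\varepsilon$ [CCL24].

Guglielmi and Overton [GO11] asked for less than the whole set. Their iteration seeks a rightmost or outermost point of $\Lambda_\varepsilon(A)$ for large sparse $A$, typically at the cost of a few eigenvalue computations. They showed by example that it can stop at a local maximizer. Later large-scale methods [KV14, AM25] share this limitation, while the globally convergent method of [BLO03] has cubic cost.

Our purpose is to show that the whole set can be approximated, with a guarantee, for the cost of one banded factorization times logarithmic factors. We state the result for a $p\times q$ pencil $P(z)=P_0+zP_1$, whose *order* is defined to be $p+q$. Put

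$$\Omega=\{z:|\operatorname{Re}z|\le2,\ |\operatorname{Im}z|\le2\},\qquad \Lambda_\varepsilon(P)=\{z\in\Omega:\sigma_{\min}(P(z))\le\varepsilon\}.$$

For $P(z)=A-zI$ with $\|A\|\le1$ and $\varepsilon\le1$, this is the set (1.1). Dissections are defined in section 2. Let $\omega>2$ be the exponent of any recursive bilinear matrix multiplication algorithm over $\mathbb Q$, for instance $3$ or $2.38$ [CW90].

**Theorem 1.1.** *Let $P$ have order $N$, with $\|P_0\|,\|P_1\|\le1$, and let a dissection of width $\tau$ be given. Let $0<\delta,\xi<1$, and write $\mathrm{poly}$ for a fixed polynomial in $\log(N/\delta)$ and $1/\xi$. Each of the following can be computed deterministically in $N\tau^{\omega-1}\,\mathrm{poly}$ bit operations.*

(i) *For given $\varepsilon\in[\delta,4]$, a partition of $\Omega$ into at most $N\,\mathrm{poly}$ squares $J$, with real polynomials $\chi_J$ in $\operatorname{Re}z,\operatorname{Im}z$ of degree and bit size at most $\mathrm{poly}$, such that*

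$$\Lambda_\varepsilon(P)\ \subseteq\ \bigcup_J\{z\in J:\chi_J(z)\ge\tfrac12\}\ \subseteq\ \Lambda_{(1+\xi)\varepsilon}(P).\tag{1.2}$$

(ii) *A table of at most $N\,\mathrm{poly}$ bits that answers the following query in $\mathrm{poly}$ bit operations. Given $z\in\Omega$ with at most $\mathrm{poly}$ bits, and the index of a singular value $\sigma$ of $P(z)$, return a number $\hat\sigma$ with*

$$\sigma/(1+\xi)\le\hat\sigma\le\max\{(1+\xi)\sigma,\ \delta\}.\tag{1.3}$$

For fixed $\xi$, and apart from logarithmic factors, the costs for an $n\times n$ matrix are as follows.

| Graph of $A$ | $\tau$ | $\omega=3$ | $\omega=2.38$ |
|---|---|---|---|
| bounded bandwidth or treewidth | $O(1)$ | $n$ | $n$ |
| planar | $O(n^{1/2})$ | $n^2$ | $n^{1.69}$ |
| three-dimensional grid | $O(n^{2/3})$ | $n^{7/3}$ | $n^{1.92}$ |

In particular, a pseudospectral plot of a banded matrix on $M$ points costs nearly $n+M$ operations instead of $nM$. We know of no earlier nearly linear bound for either part of the theorem, even for tridiagonal matrices.

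The proof draws on several existing ideas. The function $\log\det(P^*P+\eta^2I)$ is familiar from Girko's Hermitization in random matrix theory [Gir85]. Our key estimate is in the spirit of small-energy regularity for harmonic maps [SU81], but it also covers large energy, by allowing a number of exceptional directions proportional to the energy. We merge reduced models along a tree, as in multilevel substructuring [BL04], and compress them using Gramians over restricted regions, as in [GJ90]. Refining the spectral variable while coarsening the spatial one is the pattern of butterfly algorithms [MB96].

Section 2 collects definitions and basic lemmas. Section 3 proves the approximation theorem for the regularized resolvent. Section 4 turns it into an algorithm for dense pencils, which section 5 uses as a subroutine for sparse ones. Theorem 1.1 is proved in section 6. Section 7 applies it to the pseudospectral abscissa and radius and to two matrix nearness problems.

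## 2. Definitions, conventions, and basic lemmas

The *graph* of a pencil has a vertex for each row and each column. Row $i$ is joined to column $j$ if the $(i,j)$ entry of $P_0$ or $P_1$ is nonzero.

**Definition 2.1.** *A dissection of width $\tau\le N$ of a graph with $N$ vertices is a rooted binary tree with $O(N/\tau)$ nodes and height $O(\log N)$, together with a partition of the vertices into sets $S_v$, one for each node $v$, with $|S_v|\le\tau$. An edge may join $S_u$ to $S_v$ only if $u=v$ or one of these nodes is an ancestor of the other.*

The implied constants are fixed throughout. This is nested dissection [Geo73]: remove a balanced separator, enlarged to exactly $\tau$ vertices, and continue on both sides until at most $\tau$ vertices remain. Graphs of bandwidth or treewidth $w$ admit $\tau=O(w+1)$, and planar graphs admit $\tau=O(\sqrt N)$ [LT79]. A dissection of the usual graph of a square matrix $A$ gives one of twice the width for $A-zI$.

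Fix $0<\eta\le1$. The *augmented matrix* of $P$ is

$$K(z)=\begin{pmatrix}\eta I_p&-P(z)\\ P(z)^*&\eta I_q\end{pmatrix}=K_0+zK_1+\bar zK_2,$$

and we call $K(z)^{-1}$ the *regularized resolvent*. A pencil is *admissible* if its order is at most $N$ and its two coefficients have norm at most $2$. With $\Sigma=\operatorname{diag}(I_p,-I_q)$, an admissible pencil satisfies, on $\Omega$,

$$K+K^*=2\eta I,\qquad K^*=\Sigma K\Sigma,\qquad \|K\|\le9,\qquad\|K^{-1}\|\le1/\eta.\tag{2.1}$$

Let

$$F=\begin{pmatrix}P\\ \eta I_q\end{pmatrix},\qquad \Pi=F(F^*F)^{-1}F^*.$$

Multiplication by $K$ verifies the first of the following identities, and the second is its trace:

$$\eta K^{-1}=\operatorname{diag}(I_p,0)-\Pi\Sigma,\qquad \operatorname{tr}K^{-1}=\frac{|p-q|}{\eta}+\sum_{j=1}^{\min(p,q)}\frac{2\eta}{\eta^2+\sigma_j(P)^2}.\tag{2.2}$$

A *graded isometry* is a matrix $V=\operatorname{diag}(V_1,V_2)$ with $V^*V=I$, where $V_1$ has $p$ rows and $V_2$ has $q$ rows. Then $V^*KV$ is the augmented matrix of $V_1^*PV_2$, which we call the *projection* of $P$ by $V$. We use Céa's lemma in the following form.

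**Lemma 2.2.** *For an admissible pencil, $z\in\Omega$, a graded isometry $V$, and any matrix $E$,*

$$\|K^{-1}E-V(V^*KV)^{-1}V^*E\|\le\frac{10}{\eta}\,\|(I-VV^*)K^{-1}E\|.$$

*Proof.* The difference equals $\bigl(I-V(V^*KV)^{-1}V^*K\bigr)(I-VV^*)K^{-1}E$. Apply (2.1). ∎

**Notation.** Let $\ell=\lceil\log_2(N/\eta)\rceil$, and let $L\ge2\ell+2$ be an integer to be chosen in section 5. We write $a\lesssim b$ if $a\le(NL/\eta)^Cb$, and $\tilde O(a)$ for $O(aL^C)$, where $C$ is an absolute constant. A *dyadic square* is a closed square obtained from $\Omega$ by repeated quartering. Polynomials are in $\operatorname{Re}z$ and $\operatorname{Im}z$. An estimate for a piecewise polynomial is understood to hold for each piece on its closed square.

**Arithmetic.** We use fixed-point numbers, and read each input entry to the number of bits required. Scalar parameters are taken to be dyadic rationals of the working length. A product of matrices of order $k\le N$ with $\tilde O(1)$-bit entries costs $\tilde O(k^\omega)$ bit operations.

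Consider a sequence of $\tilde O(1)$ matrix sums and products whose exact inputs and intermediate results have norm at most $2^{\tilde O(1)}$. Each step magnifies errors by at most $2^{\tilde O(1)}$. Hence $\tilde O(1)$ working bits give the result to any prescribed accuracy $2^{-\tilde O(1)}$.

This covers inverses and polar factors of matrices $M$ whose singular values lie between $2^{-\tilde O(1)}$ and $2^{\tilde O(1)}$. Indeed, the Newton–Schulz iterations $X\leftarrow X(2I-MX)$ and $X\leftarrow X(3I-X^*X)/2$, started from small multiples of $M^*$ and $M$ respectively, reach this accuracy in $\tilde O(1)$ steps. See [DDH07] for the general use of extra precision in fast linear algebra.

We need one rank-revealing procedure. The determinant argument in its proof is familiar from online row sampling [CMP16].

**Lemma 2.3.** *Let $G$ be positive semidefinite of order $k=p+q\le N$ and known to sufficient accuracy $2^{-\tilde O(1)}$. Let $\lambda>0$, with $\|G\|,\lambda,1/\lambda\le2^{\tilde O(1)}$. In $\tilde O(k^\omega)$ bit operations one can compute, to any prescribed accuracy $2^{-\tilde O(1)}$, a graded isometry $V=\operatorname{Basis}(G,\lambda)$ such that*

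(a) $\operatorname{tr}((I-VV^*)G)\le4N\lambda$;

(b) *if at most $r$ eigenvalues of $G$ exceed $\lambda/(2N)$, then $V$ has at most $2r\log_2(2+2\|G\|/\lambda)$ columns.*

*Proof.* Treat each of the two diagonal blocks $G'$ of $G$ separately. By interlacing, each inherits the hypothesis in (b). Put $Z=I+G'/\lambda$ and scan its indices in order, starting with $S=\emptyset$. At index $j$, compute

$$Z_{jj}-Z_{jS}Z_{SS}^{-1}Z_{Sj}$$

with error at most $1$, and add $j$ to $S$ if the result is at least $3$. The corresponding block of $V$ is the polar factor of the selected columns $Z_{:S}$.

Every rejected pivot is at most $4$, and further elimination can only decrease it. So the positive semidefinite matrix $Z-Z_{:S}Z_{SS}^{-1}Z_{S:}$ has diagonal entries at most $4$. Projecting off the range of $Z_{:S}$ removes the subtracted term, which gives (a).

Every selected pivot is at least $2$, and every Schur complement of $Z$ is at least $I$. Therefore

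$$2^{|S|}\le\det Z_{SS}\le\det Z<2(1+\|G\|/\lambda)^r.$$

This gives (b), including the case $r=0$.

To perform the scan, process the first half of the indices recursively, eliminate the selected ones from the second half, and process the second half recursively. The cost is $\tilde O(k^\omega)$. Each pivot is reached through $O(\log k)$ Schur complements, all with eigenvalues in $[1,\|Z\|]$, so $\tilde O(1)$ bits suffice. ∎

## 3. Polynomial approximation of the regularized resolvent

In this section $P$ is any admissible pencil, of order $k$. A Neumann series approximates $K^{-1}$ on discs of radius about $\eta$, and covering $\Omega$ by these takes order $\eta^{-2}$ discs. We replace this count by one that is nearly linear in $k$ and polylogarithmic in $1/\eta$.

Let $u(z)=\log\det(F(z)^*F(z))$. For a dyadic square $J$ with center $c$ and side $s$, define its *energy* by

$$m(J)=\frac1{2\pi}\int_0^{2\pi}u(c+8se^{\mathrm i\theta})\,d\theta-u(c).\tag{3.1}$$

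The algorithms never compute this quantity. It is used only to bound their cost.

**Lemma 3.1.** *If $m(J)\ge1/16$, then $s\ge\eta/(64\sqrt N)$. For every $\mu>0$, the number of dyadic squares of all sizes with $m(J)\ge\max\{\mu,1/16\}$ is $O(k\ell^2/\mu)$.*

*Proof.* Write $F'=dF/dz$. Differentiation gives

$$\partial\bar\partial u=\operatorname{tr}\bigl((F^*F)^{-1}F'^*(I-\Pi)F'\bigr)\in[0,\,4k/\eta^2].$$

Thus $d\nu=(2\pi)^{-1}\Delta u\,dx\,dy$ is a positive measure with density at most $8k/(\pi\eta^2)$. By Jensen's formula, the mean of $u$ on the circle of radius $\rho$ about $c$ exceeds $u(c)$ by

$$\int\log^+\frac{\rho}{|z-c|}\,d\nu(z)\le\frac{4k\rho^2}{\eta^2}.\tag{3.2}$$

Taking $\rho=8s$ proves the first assertion. Since $u(z)\le2k\log|z|+O(1)$ at infinity, letting $\rho\to\infty$ in Jensen's formula shows that $\nu(\mathbb C)\le2k$.

Next,

$$\log^+\frac{8s}{|z-c|}\le\mathbf 1_{\{|z-c|<8s\}}\log\frac8\eta+\log^+\frac{\eta s}{|z-c|}.$$

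There are $16/s^2$ dyadic squares of side $s$, and any point is within $8s$ of at most $17^2$ of their centers. Integrating and using (3.2) with $\rho=\eta s$, we obtain

$$\sum_{J\text{ of side }s}m(J)\le578\,k\log(8/\eta)+64k=O(k\ell).$$

By the first assertion, only $O(\ell)$ values of $s$ need be considered. ∎

On $J$ write $z=c+s\zeta$, so that $|\zeta|\le2^{-1/2}$. Let $\sum C_{ab}\zeta^a\bar\zeta^b$ be the Taylor series of $K(z)^{-1}$ at $c$, which need not converge on $J$. Set

$$T_J(z)=\sum_{a+b<L}C_{ab}\zeta^a\bar\zeta^b,\qquad C_J=\begin{pmatrix}C_{0,L}&C_{1,L-1}&\cdots&C_{L,0}\end{pmatrix}.$$

**Lemma 3.2.** *For every orthogonal projector $Q$ and every $z\in J$,*

$$\|(I-Q)(K(z)^{-1}-T_J(z))\|\le\frac9\eta\,\|(I-Q)C_J\|.$$

*Proof.* The matrix $Y=I-K(c)^{-1}K(z)$ is linear in $(\zeta,\bar\zeta)$, and

$$K(z)^{-1}=\sum_{j<L}Y^jK(c)^{-1}+Y^LK(z)^{-1}=T_J(z)+\Bigl(\sum_{a+b=L}C_{ab}\zeta^a\bar\zeta^b\Bigr)K(c)K(z)^{-1}.$$

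Use (2.1) and $\sqrt{L+1}\,|\zeta|^L\le1$. ∎

The same expansion shows that $\|C_{ab}\|\le(16/\eta)^{a+b}/\eta$. It also gives all coefficients with $a+b\le L$ from one inverse and $O(L^2)$ products.

The next theorem is the basis of both algorithms. It says that $C_J$ is numerically of low rank unless the energy is large.

**Theorem 3.3.** *There is an orthogonal projector $Q$ of rank at most $\lfloor16m(J)\rfloor(L+1)^2$ such that*

$$\|(I-Q)C_J\|\le2^{1-L}/\eta.$$

*Proof.* Use the variable $t=\zeta/8$, so that the circle in (3.1) is $|t|=1$. On this circle $F^*F$ is a positive definite trigonometric polynomial of degree one. By the matrix Fejér–Riesz theorem [DR10], it equals $\Gamma(t)^*\Gamma(t)$ there, where $\Gamma(t)=\Gamma_0+t\Gamma_1$ is nonsingular for $|t|\le1$. The function

$$\Theta(t)=F(c+8st)\,\Gamma(t)^{-1}=\sum_{j\ge0}\Theta_jt^j$$

is holomorphic on the closed disc and is an isometry on the circle. Hence $\|\Theta(t)\|\le1$ on the disc, and by Parseval's identity

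$$D:=I-\Theta_0^*\Theta_0=\sum_{j\ge1}\Theta_j^*\Theta_j.$$

Since $\log|\det\Gamma|^2$ is harmonic and agrees with $u$ on the circle,

$$\operatorname{tr}D\le-\log\det(I-D)=\log|\det\Gamma_0|^2-u(c)=m(J).$$

Let $Q_1$ be the spectral projector of $D$ for the eigenvalues above $1/16$, and let $Q_0=I-Q_1$. Then $\operatorname{rank}Q_1\le\lfloor16m(J)\rfloor$. For $|t|\le1/2$, the Cauchy–Schwarz inequality gives

$$\|(\Theta(t)-\Theta_0)Q_0\|\le\Bigl(\sum_{j\ge1}4^{-j}\Bigr)^{1/2}\|Q_0DQ_0\|^{1/2}<\frac16.$$

Now let $w$ be an independent complex variable, and put

$$\Theta^\sharp(w)=\Theta(\bar w)^*,\qquad G(t,w)=\Theta^\sharp(w)\Theta(t).$$

On the bidisc $|t|,|w|\le1/2$,

$$\|Q_0(G-I)Q_0\|\le\tfrac1{16}+\tfrac26+\tfrac1{36}<\tfrac12.$$

Let $H(t,w)$ be the inverse of $Q_0GQ_0$ on the range of $Q_0$, extended by zero. It is holomorphic on the bidisc, $\|H\|\le2$, and $(I-HG)Q_0=0$. Near the origin $G$ is invertible, because $F$ has full column rank, and there

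$$\Theta G^{-1}\Theta^\sharp=\Theta H\Theta^\sharp+\bigl[\Theta(I-HG)Q_1\bigr]G^{-1}\Theta^\sharp.\tag{3.3}$$

At $w=\bar t$ the left side is $\Pi$, since $\Theta$ and $F$ have the same range.

Let $Q$ project onto the sum of the ranges of the Taylor coefficients of total degree at most $L$ of the bracketed factor. There are at most $(L+1)^2$ such coefficients, each of rank at most $\operatorname{rank}Q_1$. The matrix $I-Q$ annihilates every coefficient of total degree at most $L$ of the last term in (3.3).

The first term on the right of (3.3) is bounded by $2$ on the bidisc, which has radius $4$ in the variables $(8t,8w)$. Cauchy's inequality and (2.2) now give

$$\|(I-Q)C_{ab}\|\le2\cdot4^{-L}/\eta\qquad(a+b=L).$$

The result follows from $\sqrt{L+1}\le2^L$. ∎

**Corollary 3.4.** *There is a partition of $\Omega$ into $O(k\ell^2)$ dyadic squares, independent of $L$, on each of which $\|K^{-1}-T_J\|\le18\cdot2^{-L}/\eta^2$.*

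*Proof.* Starting from $\Omega$, quarter every square whose energy is at least $1/16$. Lemma 3.1 bounds the number of squares. On the final ones, Theorem 3.3 and Lemma 3.2 apply with $Q=0$. ∎

## 4. An algorithm for dense pencils

Computing the polynomials of Corollary 3.4 one at a time would cost about $k^{\omega+1}$. Instead we stop subdividing as soon as the exceptional subspace of Theorem 3.3 is a small fraction of the whole, and pass the exceptional part to a smaller pencil.

Put $e=2^{-L}$, $\kappa=CL^6$, and $\beta=2\kappa^3$, where $C$ is a sufficiently large absolute constant.

**Algorithm PS0.** The input is a pencil $P$ of order $k$ and a dyadic square $J_0$. The output is a nested representation of a matrix function $R$ on $J_0$.

1. Starting with $J=J_0$, compute $U=\operatorname{Basis}(C_JC_J^*,\,8Ne^2/\eta^2)$. If $U$ has more than $k/\beta$ columns, quarter $J$ and repeat this step on each quarter.
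2. For each final square $J$, set $Q=UU^*$ and compute
$$V=\operatorname{Basis}\Bigl(Q+\sum_{a+b<L}(I-Q)C_{ab}QC_{ab}^*(I-Q),\ e^2\Bigr).$$
Store, with error at most $e$, the coefficients of $T'=T_J-QT_JQ$, the matrix $Z=QV$, and the projection $P'$ of $P$ by $V$.
3. On $J$ define $R=T'+ZR'Z^*$, where $R'$ is the output of PS0 for $P'$ and $J$. The second term is absent if $V$ has no columns.

**Theorem 4.1.** *Let $k\le N$ and $\|P_0\|,\|P_1\|\le3/2$. Algorithm PS0 takes $\tilde O(k^\omega)$ bit operations. Its output is a polynomial of degree less than $L$ on each square of a dyadic partition of $J_0$ into $\tilde O(k^2)$ squares, and*

$$\|K(z)^{-1}-R(z)\|\lesssim2^{-L}\qquad(z\in J_0).$$

*At the same cost one can compute the pieces of $\operatorname{tr}R$, and the area integral $\int_{J_0}RGR^*$ for any given matrix $G$ with $\tilde O(1)$-bit entries.*

*Proof.* We first bound the cost. In both calls to Basis the logarithm in Lemma 2.3(b) is $O(L^2)$. By Theorem 3.3, $U$ has $O(L^4)\lfloor16m(J)\rfloor$ columns. A square is therefore quartered only if its energy is at least $1/16$ and at least a constant times $k/(\beta L^4)$. By Lemma 3.1, step 1 examines at most $\beta\kappa$ squares.

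The matrix in step 2 has rank at most $(L^2+1)\operatorname{rank}Q$. Hence the order $k'$ of $P'$ is at most $\kappa k/\beta\le k/2$. Summing over the recursive calls made directly by this one,

$$\sum(k')^2\le\beta\kappa\,(\kappa k/\beta)^2=k^2/2,$$

and consequently $\sum(k')^\omega\le k^\omega/2$. The work outside these calls is $\tilde O(k^\omega)$. Summing geometric series gives total work $\tilde O(k^\omega)$ and $\tilde O(k^2)$ squares. The recursion has depth at most $\ell+1$, so all pencils remain admissible after rounding.

We next bound the error on a square $J$ of step 2. Lemmas 2.3(a) and 3.2 give

$$\|(I-Q)(K^{-1}-T_J)\|\lesssim e.\tag{4.1}$$

By (2.1), $(K^{-1}-T_J)^*=\Sigma(K^{-1}-T_J)\Sigma$. Since $Q$ commutes with $\Sigma$, the bound (4.1) also holds with $I-Q$ on the right. Hence

$$\|K^{-1}-T'-QK^{-1}Q\|\lesssim e.$$

By (4.1) again, $K^{-1}Q$ differs by $\lesssim e$ from $QK^{-1}Q+(I-Q)T_JQ$. The choice of $V$ therefore gives $\|(I-VV^*)K^{-1}Q\|\lesssim e$. By Lemma 2.2,

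$$\|QK^{-1}Q-Z(V^*KV)^{-1}Z^*\|\lesssim e.$$

Rounding the stored data adds an error $\lesssim e$, by (2.1). The error of the recursive call is multiplied by at most $(1+e)^2$. Summing over the depth proves the error bound.

Finally, on each square $J$ of step 2, any constant matrix $W$ satisfies

$$\operatorname{tr}(WR)=\operatorname{tr}(WT')+\operatorname{tr}\bigl((Z^*WZ)R'\bigr).$$

Starting from $W=I$, this yields $\operatorname{tr}R$ in one pass down the recursion. The moments $\int(\operatorname{Re}z)^a(\operatorname{Im}z)^bR$, $a+b<L$, are obtained for every call in one pass upward. Also,

$$\int_JRGR^*=\int_JT'GT'^*+\int_J\bigl(ZR'Z^*GT'^*+T'GZR'^*Z^*\bigr)+Z\Bigl(\int_JR'(Z^*GZ)R'^*\Bigr)Z^*.$$

The first term is explicit, the second is a combination of moments of $R'$, and the third is one recursive call. Each square needs $\tilde O(1)$ matrix products. These can be done exactly: bit lengths grow additively with the depth, and the integrals of the monomials have a common denominator of $\tilde O(1)$ bits. ∎

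In PS0, and also in the next section, a square is quartered only if it has energy at least $1/16$ for some admissible pencil. By Lemma 3.1, all squares that arise from $\Omega$ thus have side $s\ge\eta/(128\sqrt N)$. Expansion in Legendre polynomials shows that a polynomial $f$ of degree less than $L$ satisfies $\max|f|^2\le L^4s^{-2}\int|f|^2$ on a square of side $s$. Consequently, any matrix function $f$ that is piecewise polynomial of degree less than $L$ on such squares satisfies

$$\max_J\|f\|\lesssim\Bigl(\int_J\|f\|_F^2\Bigr)^{1/2}.\tag{4.2}$$

## 5. An algorithm for sparse pencils

Now let $P$ and its dissection be as in Theorem 1.1, and let $h$ be the height of the tree. For a node $v$, let $I_v$ be the union of the sets $S_u$ in its subtree, and let $B_v$ be the union over its proper ancestors. Then $|B_v|\le h\tau$, and every edge leaving $I_v$ ends in $B_v$.

The principal submatrix $K_v=K[I_v,I_v]$ is the augmented matrix of a subpencil $P_v$, whose energy we denote by $m_v$. Define

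$$E_v=\begin{pmatrix}K_0[I_v,B_v]&K_1[I_v,B_v]&K_2[I_v,B_v]\end{pmatrix},\qquad X_v(z)=K_v(z)^{-1}E_v.$$

Thus $X_v$ describes the response of the subtree to the variables outside it.

**Definition 5.1.** *A model of $v$ on $J$ with accuracy $e$ consists of a pencil and a matrix that are within $e$ of the projection of $P_v$ by $V$ and of $V^*E_v$, respectively, for some graded isometry $V$ satisfying*

$$\|(I-VV^*)X_v(z)\|\le e\qquad(z\in J).$$

The isometry $V$ is not stored. Suppose that each child $c$ of $v$ has a model on $J$, with isometry $V_c$. Let $\tilde V$ be the direct sum of the $V_c$ and the identity on $S_v$. We can assemble approximations $\tilde P$ to the projection of $P_v$ by $\tilde V$, and $\tilde E$ to $\tilde V^*E_v$, without knowing $\tilde V$. Indeed, $B_c=S_v\cup B_v$, so all blocks coupling a child to $S_v$ or $B_v$ occur in $V_c^*E_c$, up to signs and adjoints. The remaining blocks are the children's pencils and entries of $P$.

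With sufficiently large absolute constants $C_0$ and $C_1$, put

$$\vartheta=(NL/\eta)^{C_0},\qquad e_j=\vartheta^{\,j+1}2^{-L},\qquad k_*=C_1\tau L^4.$$

The *level* of a node is $h$ minus its depth.

**Algorithm PS1.** Process the nodes from the leaves upward. At a node $v$ of level $j$:

1. Form the common refinement of the children's partitions of $\Omega$. At a leaf, use $\{\Omega\}$. On each of its squares assemble $\tilde P$ and $\tilde E$.
2. On each of these squares apply PS0 to $\tilde P$ and to the children's pencils. Let $f_v$ be the trace of the first output minus the traces of the others.
3. For each of these squares $J$, let $R$ be the output of PS0 for $\tilde P$ and $J$, and compute
$$W=\operatorname{Basis}\Bigl(\int_JR\tilde E\tilde E^*R^*,\ \vartheta e_{j-1}^2\Bigr).$$
If $W$ has more than $k_*$ columns, quarter $J$ and repeat this step on each quarter. Otherwise add $J$ to the partition of $v$. Its model is the projection of $\tilde P$ by $W$ together with $W^*\tilde E$, both rounded to accuracy $2^{-L}$.

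Return $f=\sum_vf_v$.

**Theorem 5.2.** *Let $b\ge1$. In $N\tau^{\omega-1}(b+\ell)^{O(1)}$ bit operations one can compute a piecewise polynomial on $O(N\ell^2)$ dyadic squares that differs from $\operatorname{tr}K(z)^{-1}$ by at most $2^{-b}$ throughout $\Omega$. Its pieces have degree and bit size $(b+\ell)^{O(1)}$.*

*Proof.* Since $h=O(\ell)$, we can choose $L=O((b+\ell)^2)$ with $\vartheta^{h+3}2^{-L}\le2^{-b}$. The implied constants in $\lesssim$ below do not depend on $C_0$ or on the node.

*Accuracy of the models.* We show by induction that models at level $j$ have accuracy $e_j$. The assembled data at $v$ have errors $\lesssim e_{j-1}$, so in particular $\tilde P$ satisfies the norm bound in Theorem 4.1. For a child $c$, the rows of $X_v$ indexed by $I_c$ are

$$K_c^{-1}\bigl(E_v[I_c,:]-K[I_c,S_v]\,X_v[S_v,:]\bigr).$$

This has the form $X_cM$ with $\|M\|\lesssim1$. Hence $\|(I-\tilde V\tilde V^*)X_v\|\lesssim e_{j-1}$; at a leaf the left side is zero. Lemma 2.2, Theorem 4.1, and (2.1) now give

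$$\|X_v-\tilde VR\tilde E\|\lesssim e_{j-1}\qquad\text{on }J.\tag{5.1}$$

By Lemma 2.3(a) and (4.2),

$$\|(I-WW^*)R\tilde E\|\lesssim\vartheta^{1/2}e_{j-1}\qquad\text{on }J.$$

Thus the stored data form a model with isometry $\tilde VW$ and accuracy $\lesssim\vartheta^{1/2}e_{j-1}$. This is at most $e_j$ when $C_0$ is large enough.

*Accuracy of the trace.* Separate the children's indices from $S_v$, and write

$$K_v=\begin{pmatrix}K_\circ&B\\ B'&K_S\end{pmatrix},\qquad X=K_\circ^{-1}B,\qquad Y=B'K_\circ^{-1},$$

where $K_\circ$ is the direct sum of the $K_c$. Block inversion gives

$$\operatorname{tr}K_v^{-1}-\sum_c\operatorname{tr}K_c^{-1}=\operatorname{tr}\bigl((K_S-B'X)^{-1}(I+YX)\bigr).\tag{5.2}$$

Let $V_\circ$ be the direct sum of the $V_c$. The same formula holds for the exactly projected matrices, with $X$ and $Y$ replaced by

$$\tilde X=V_\circ(V_\circ^*K_\circ V_\circ)^{-1}V_\circ^*B,\qquad \tilde Y=B'V_\circ(V_\circ^*K_\circ V_\circ)^{-1}V_\circ^*.$$

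Lemma 2.2 gives $\|X-\tilde X\|\lesssim e_{j-1}$, and the symmetry in (2.1) gives $\|Y-\tilde Y\|=\|X-\tilde X\|$. Both Schur complements have inverses of norm at most $1/\eta$, since these inverses are blocks of regularized resolvents. Therefore $f_v$ differs from (5.2) by $\lesssim e_{j-1}$. The left sides of (5.2) telescope over the tree, so

$$|f-\operatorname{tr}K^{-1}|\lesssim e_h\qquad\text{on }\Omega.\tag{5.3}$$

*Number of squares.* Suppose that step 3 examines a square with $m_v(J)\le\tau$. Apply Theorem 3.3 and Lemma 3.2 to the original subpencil $P_v$. On $J$, the matrix $X_v$ is within $\lesssim2^{-L}$ of a matrix whose columns lie in the fixed subspace

$$\mathcal X=\operatorname{range}Q+\sum_{a+b<L}\operatorname{range}(C_{ab}E_v).$$

This subspace has dimension at most $r=(16+3h)\tau(L+1)^2$. By (5.1), $R\tilde E$ is within $\lesssim e_{j-1}$ of a matrix with columns in $\tilde V^*\mathcal X$. So all but $r$ eigenvalues of the integral in step 3 are $\lesssim e_{j-1}^2$, and hence at most $\vartheta e_{j-1}^2/(2N)$. By Lemma 2.3(b), $W$ has $O(rL)$ columns, which is at most $k_*$.

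It follows that step 3 quarters only squares with $m_v(J)>\tau$. By Lemma 3.1 there are $O(|I_v|\ell^2/\tau)$ of these. The common refinement of two dyadic partitions has no more squares than the two together. Thus the number $n_v$ of squares in the partition of $v$ satisfies

$$n_v\le1+\sum_cn_c+O(|I_v|\ell^2/\tau).$$

The tree has $O(N/\tau)$ nodes, and $\sum_v|I_v|\le(h+1)N$. Hence $\sum_vn_v=O(N\ell^4/\tau)$, and the total number of squares examined obeys the same bound.

*Cost.* Each pencil passed to PS0 has order at most $2k_*+\tau=\tilde O(\tau)$, and $\tilde E$ has at most $3h\tau$ columns. By Theorem 4.1 the total cost is $\tilde O(N\tau^{\omega-1})$. The functions $f_v$ have $\tilde O(N\tau)$ pieces altogether. To add them, insert all pieces in one quadtree, which has depth $O(\ell)$, and pass the polynomials down to its leaves. This costs $\tilde O(N\tau)$.

*Coarsening.* Starting with $J=\Omega$, compute the least squares approximation to $f$ on $J$ by a polynomial of degree less than $L$. Accept it if the residual in $L^2(J)$ is at most $\vartheta e_h$, and otherwise quarter $J$ and repeat. With Legendre polynomials this can be done exactly. Each piece of $f$ takes part in $O(\ell)$ tests, so the cost is again $\tilde O(N\tau)$.

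By (5.3), Theorem 3.3, and Lemma 3.2, any square of energy less than $1/16$ for $P$ is accepted. So $O(N\ell^2)$ squares remain. By (4.2) the final error is $\lesssim\vartheta e_h$, which is at most $\vartheta^{h+3}2^{-L}\le2^{-b}$. ∎

## 6. From traces to pseudospectra

By (2.2), the trace is a smoothed count of the singular values below $\eta$. Because Theorem 5.2 is polynomial in the number of correct bits, we can sharpen this count by taking differences in $\eta$.

**Lemma 6.1.** *Under the hypotheses of Theorem 1.1, let $\varepsilon\in[\delta,4]$. Within the cost and size bounds of part* (i)*, one can compute a real piecewise polynomial $\chi$ such that, for all $z\in\Omega$,*

$$\#\{j:\sigma_j(P(z))\le\varepsilon\}-\tfrac14\ \le\ \chi(z)\ \le\ \#\{j:\sigma_j(P(z))\le(1+\xi)\varepsilon\}+\tfrac14.\tag{6.1}$$

*Proof.* After dividing $P$ and $\varepsilon$ by $8$, we may assume that $\varepsilon\le1/2$. Put $x_j=\varepsilon^2/(\varepsilon^2+\sigma_j^2)$. Then $x_j\ge1/2$ if $\sigma_j\le\varepsilon$, and $x_j\le1/2-\xi/4$ if $\sigma_j\ge(1+\xi)\varepsilon$. Let

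$$d=\lceil32\xi^{-2}\log(8N)\rceil,\qquad \varphi(x)=\sum_{i\ge(1/2-\xi/8)d}\binom di x^i(1-x)^{d-i}.$$

This polynomial maps $[0,1]$ into itself and vanishes at $0$. The moduli of its coefficients sum to at most $3^d$. By Hoeffding's inequality, it is within $1/(8N)$ of $1$ on $[1/2,1]$ and within $1/(8N)$ of $0$ on $[0,1/2-\xi/4]$. It therefore suffices to approximate $\sum_j\varphi(x_j)$ to within $1/8$.

Choose a power of two $\gamma$ with $3^{d+1}Nd^2\gamma\le1/16$ and $\log(1/\gamma)=O(d)$. For $0\le i<d$, set $\eta_i=(1+i\gamma)\varepsilon$ and $t_i=(1+i\gamma)^2-1$. By (2.2), Theorem 5.2 with $\eta=\eta_i$ supplies a piecewise polynomial approximation to

$$g(t_i)=\sum_j\frac{\varepsilon^2}{\eta_i^2+\sigma_j^2}=\sum_j\frac{x_j}{1+t_ix_j}.$$

For $1\le k\le d$, the divided differences of $g$ satisfy

$$(-1)^{k-1}g[t_0,\dots,t_{k-1}]=\sum_j\frac{x_j^k}{\prod_{i<k}(1+t_ix_j)}.$$

The right side is within $3Nd^2\gamma$ of $\sum_jx_j^k$. Substituting these values for the power sums in $\sum_j\varphi(x_j)$ causes an error of at most $1/16$.

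The nodes $t_i$ are at least $2\gamma$ apart, so errors in the values $g(t_i)$ are magnified by at most $3^d\gamma^{-d}$ in the final sum. Taking $b=O(d^2)$ in Theorem 5.2 makes their contribution at most $1/16$. Let $\chi$ be the real part of the result, on the common refinement of the $d$ partitions. ∎

*Proof of Theorem 1.1.* Part (i) follows at once from (6.1).

For part (ii), choose levels $\delta=\varepsilon_0<\dots<\varepsilon_M=4$ with $\varepsilon_{i+1}\le(1+\xi)\varepsilon_i$ and $M=O(\xi^{-1}\log(4/\delta))$. Store the corresponding functions $\chi_i$ in quadtrees. To estimate the $k$th smallest singular value $\sigma$ of $P(z)$, return the first $\varepsilon_i$ for which $\chi_i(z)\ge k-1/2$. Such a level exists because $\|P(z)\|<4$ on $\Omega$.

The upper bound in (6.1) gives $\sigma\le(1+\xi)\varepsilon_i$. If $i>0$, the lower bound at the previous level gives $\sigma>\varepsilon_{i-1}\ge\varepsilon_i/(1+\xi)$. This is (1.3). Each level requires one descent in a quadtree and one polynomial evaluation. ∎

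## 7. Global optimization and nearness problems

The description (1.2) reduces global questions about pseudospectra to small problems on individual squares. For a fixed number of variables, cylindrical algebraic decomposition decides whether a semialgebraic set is empty and finds its connected components, in time polynomial in the degrees and bit size of its description [BPR06].

We also use two known characterizations. The distance from a pair $(A,B)$ to the nearest uncontrollable pair is $\min_z\sigma_{\min}([A-zI,\ B])$ [Eis84]. Wilkinson's distance, from an $n\times n$ matrix $A$ to the nearest matrix with a multiple eigenvalue, is the least $\varepsilon$ for which $\Lambda_\varepsilon(A)$ has fewer than $n$ components [AB05].

**Corollary 7.1.** *Let $n\ge2$. Suppose that the pencil $A-zI$, or $[A-zI,\ B]$ in part* (b)*, satisfies the hypotheses of Theorem 1.1. Within the cost bound of that theorem one can compute:*

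(a) *for $\delta\le\varepsilon\le1$ and any fixed polynomial $\psi$ in $\operatorname{Re}z,\operatorname{Im}z$ with rational coefficients, a number between $\max_{\Lambda_\varepsilon(A)}\psi-\delta$ and $\max_{\Lambda_{(1+\xi)\varepsilon}(A)}\psi+\delta$;*

(b) *the distance to uncontrollability, to the accuracy* (1.3)*;*

(c) *Wilkinson's distance, to the accuracy* (1.3)*.*

*Proof.* For (a), maximize $\psi$ on each piece of the set in (1.2) by bisection on its value.

For (b), a minimizer has $|z|\le1$, because for a unit vector $y$ the norm of $y^*(A-zI)$ is least at $z=y^*Ay$. Return the first of the levels $\varepsilon_i$ of section 6 at which the set in (1.2) is nonempty.

For (c), scale so that $\|A\|\le1/4$. The distance $w$ is then at most $1/4$. For $\varepsilon\le1/4$, compute sets with

$$\Lambda_\varepsilon(A)\subseteq\Lambda'\subseteq\Lambda_{(1+\xi)\varepsilon}(A)\subseteq\Lambda''\subseteq\Lambda_{(1+\xi)^2\varepsilon}(A).$$

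Every component of a pseudospectrum of $A$ contains an eigenvalue [TE05]. Hence a component of $\Lambda''$ meets $\Lambda'$ exactly when it contains an eigenvalue. If there are $n$ such components, then $w>\varepsilon$. If there are fewer, then $w\le(1+\xi)^2\varepsilon$.

To count them, find the components within each square of the common partition, and join those that meet across touching squares. A dyadic square touches at most eight squares of the partition of equal or greater size, so the number of pairs is linear in the number of squares. Applying this test at geometrically spaced levels, with $\xi/3$ in place of $\xi$, gives (c). ∎

The choices $\psi=\operatorname{Re}z$ and $\psi=|z|^2$ in (a) give the pseudospectral abscissa and the squared pseudospectral radius. The maximum is global, and $\psi$ need not be convex, as it is in the generalization suggested in [GO11, section 7].

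## 8. Conclusions and future work

For a matrix of bounded bandwidth or treewidth, given with its dissection, the entire pseudospectrum can be approximated in nearly linear time to any fixed relative accuracy in $\varepsilon$. The cost depends only polylogarithmically on $1/\varepsilon$, and not at all on eigenvalue gaps or condition numbers.

The dependence on $1/\xi$ is polynomial, so the method does not replace local iterations when many digits of an extreme point are wanted. Removing this dependence from Theorem 1.1(ii) may be difficult. For diagonal $A$, the singular values of $A-zI$ are the distances from $z$ to $n$ given points. A bound polylogarithmic in $1/\xi$ would therefore answer $n$ disc counting queries on $n$ points with $O(\log n)$-bit coordinates in nearly linear time. The best bound that we know, even for half-planes, is $O(n^{4/3})$ [CZ22]. This obstacle does not apply to part (i), where the question remains open.

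Two other problems are left open. The first is to reduce the logarithmic factors enough to obtain a practical floating-point algorithm. The second is to treat real perturbations. The formula for real pseudospectra couples $A-zI$ with $A-\bar zI$, so the holomorphic structure used in section 3 is lost.
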